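# Hidden Cores: A Sharp Dimension Barrier for Gaussian-Mixture Rare-Event Simulation of Monotone ReLU Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified rare-event simulation under Gaussian input typically ends by sampling from a Gaussian mixture. Deep-PrAE (Arief et al., 2021a) learns a ReLU description of a monotone failure set and centers such a mixture at its dominating points. We show that this last step has a limit that no learning can remove. Let $\mu$ be the failure probability and $L=\log(1/\mu)$. In dimension $d=L^{2+o(1)}$, we construct a monotone convex ReLU network of linear size on which every Gaussian mixture retains a $1-o(1)$ fraction of the variance of naive Monte Carlo. The centers, weights and number of components are unrestricted, and the covariances need only exceed an arbitrarily small fixed floor. Without a floor, exponentially many components or samples are still required. A simple non-Gaussian sampler solves the same instance with $O(\sqrt L)$ samples. The exponent 2 is sharp: below it, the best speed-up that mixtures can guarantee on monotone sets is $\exp(L^2/d^{1+o(1)})$.

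## 1 Introduction

Failures of an autonomous system must be very rare before it can be deployed, and this makes their probability hard to measure. Importance sampling (IS) draws scenarios from a distribution under which failures are common, and then reweights them. A poorly chosen sampler can miss most of the failure probability and report a reassuringly small number.

The standard protection under Gaussian input is to place one Gaussian component at each *dominating point* of the failure set. Arief et al. (2021a) brought this recipe to black-box systems. Their Deep-PrAE framework learns a ReLU outer approximation of a monotone failure set, finds its dominating points, and samples from the resulting mixture. Their efficiency analysis treats the dimension and the mixture weights as constants. In applications, the dimension grows with the time horizon and the number of agents.

It is natural to hope that better classifiers, weights or covariances would extend the guarantee to this setting. We show that they cannot, even if the failure set is known exactly. There are three main findings.

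**A hidden core:** We construct a monotone union of half-spaces in which almost all of the failure probability lies in one subset, the core. Once $d\ge L^{2+o(1)}$, no Gaussian with a covariance floor hits the core appreciably more often than the input distribution does.

**A sharp dimension threshold:** In lower dimensions, the speed-up on our example is at most $\exp(L^2/d^{1-o(1)})$. A single mixture, chosen without looking at the set, achieves $\exp(cL^2/d)$ on all monotone sets. In the worst case, knowledge of the set therefore improves the exponent by a factor of only $d^{o(1)}$.

**A square-root barrier for outer approximations:** Any outer approximation of our set on which such a mixture has polylogarithmic relative error has probability at least $\mu^{1/2+o(1)}$.

## 2 Statistical Challenges in High-Dimensional Mixture Sampling

Let $X$ have law $P=N(0,I_d)$, with density $p$. The target is $\mu=P(\mathcal S)=e^{-L}$ for a Borel set $\mathcal S$. We call $\mathcal S$ *monotone* if $x\in\mathcal S$ and $x'\ge x$ coordinatewise imply $x'\in\mathcal S$. This is the whole-space version of the orthogonal monotonicity of Arief et al. (2021a).

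**Monte Carlo Efficiency.** One IS run with proposal density $q$ outputs $1_{\mathcal S}\,p/q$ at a point drawn from $q$. Its relative error $RE(q,\mathcal S)$ is its variance divided by its squared mean. An efficiency certificate is obtained by bounding $RE$ by a polynomial in $L$. Naive Monte Carlo has $1+RE=1/\mu$.

**Definition 1.** The *speed-up* of $q$ on $\mathcal S$ is
$$\mathrm{Sp}(q,\mathcal S)=\frac{1+RE(p,\mathcal S)}{1+RE(q,\mathcal S)}=\frac{\mu}{\int_{\mathcal S}p^2/q}.$$

A polynomial bound on $RE$ thus requires a speed-up of $e^L/\mathrm{poly}(L)$.

**Gaussian Mixtures.** We consider the following class of proposals.

**Definition 2.** For $0<\sigma\le1$, a law is *$\sigma$-smooth* if it is a mixture, possibly infinite, of the laws $N(a,\sigma^2I)$ over centers $a$.

Dominating-point mixtures are 1-smooth. Every Gaussian mixture with covariances $\succeq\sigma^2I$ is $\sigma$-smooth. This includes Gaussian kernel density estimates with bandwidth $\sigma$, and $P$ itself.

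**Known Guarantees and Perils.** Sadowsky and Bucklew (1990) proved that dominating-point mixtures are efficient in the large deviations regime. Bai et al. (2020) developed them for neural networks, and Arief et al. (2021a,b) for black boxes. The counterexamples of Glasserman and Wang (1997) and of Arief et al. (2021a, Theorem 2) concern samplers that omit a dominating point, and adding that point repairs them. Bai et al. (2021) and Song and Fellouris (2025) give conditions under which many components can be dropped.

The degradation of particular samplers in high dimension is well documented (Au and Beck, 2003; Katafygiotis and Zuev, 2008). Recent designs constrain the mixture (Lorek et al., 2026) or fit non-Gaussian proposals to the failure boundary (Wang et al., 2026). Chatterjee and Diaconis (2018) and Beh et al. (2026) characterize the sample size that a given proposal needs. For heavy-tailed inputs, Bassamboo et al. (2007) rule out a whole class of proposals, the state-independent ones.

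Our lower bound covers all $\sigma$-smooth proposals at once. Without geometric assumptions this would be easy, since smooth proposals cannot follow a finely oscillating set. Our set is a monotone finite union of half-spaces, which is the geometry that dominating points were designed for.

## 3 The Hidden-Core Barrier

Our failure sets are
$$\mathcal S=\{x:f(x)\ge\gamma\},\qquad f(x)=\sum_{i=1}^N\ \max_{1\le j\le m}\ \sum_{k=1}^w(x_{ijk}-t)_+,\tag{1}$$
where $Nmw\le d$ and the remaining coordinates are unused. The function $f$ is monotone and convex, and a ReLU network with $O(d)$ units computes it. It can be read as the total overrun of a project with $N$ phases, each of which waits for $m$ parallel teams.

**Theorem 1 (Hidden core).** *Fix $0<\sigma\le1$ and $0<\varepsilon\le1/5$. Let $L\ge L_0(\sigma,\varepsilon)$ and $L^{1+\varepsilon}\le d\le L^3$, and put*
$$s=(1+\varepsilon)\exp\!\big(L^2/d^{1-\varepsilon}\big).$$
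*There is a set $\mathcal S\subset\mathbb R^d$ of the form (1), with $P(\mathcal S)=\mu=e^{-L}$, that has the following properties.*

1. *There is a Borel set $\mathcal C\subset\mathcal S$ such that $P(\mathcal S\setminus\mathcal C)\le\mu/d$, and $Q(\mathcal C)\le s\mu$ for every $\sigma$-smooth law $Q$.*
2. *Every convex set $E$ satisfies $P(\mathcal S\cap E)\le5\sqrt L\,s\mu\sqrt{P(E)}$.*
3. *Some proposal, which can be sampled and evaluated in $O(d)$ operations, has $RE\le5\sqrt L$.*

Note that $s=\mu^{-o(1)}$ when $d\ge L^{1+3\varepsilon}$, and $s\to1+\varepsilon$ when $d\ge L^{2+5\varepsilon}$. The proposal in Part 3 picks one team per phase at random and draws its coordinates from a two-piece Gaussian density. The difficulty therefore belongs to the class of proposals.

Part 1 limits both the variance and the actual accuracy, even under adaptation.

**Corollary 1 (Speed-up and under-estimation).** *For the set in Theorem 1, every $\sigma$-smooth $q$ has $\mathrm{Sp}(q,\mathcal S)\le s(1-1/d)^{-2}$. Moreover, suppose that each $X_i$ has a $\sigma$-smooth density $q_i$ given the past, and let $\hat\mu_n=n^{-1}\sum_{i\le n}1_{\mathcal S}(X_i)p(X_i)/q_i(X_i)$. Then for every $\delta>0$,*
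$$\Pr(\hat\mu_n>\delta\mu)\le ns\mu+\frac1{\delta d}.$$

Some restriction on the mixture is necessary, because arbitrarily many arbitrarily narrow Gaussians approximate any density. A bound on the number of components can replace the covariance floor.

**Corollary 2 (Arbitrary covariances).** *For the same set, let $q$ be a mixture of $M$ nondegenerate Gaussians. For every $y\ge1$,*
$$P(q>yp\mid\mathcal S)\le 1/d+6\sqrt L\,Ms\,y^{-1/4}.$$
*In particular, $\mathrm{Sp}(q,\mathcal S)\le2(24Ms)^4L^2$.*

So when $d\ge L^{1+3\varepsilon}$, mixtures with $\mu^{-o(1)}$ components need $\mu^{-1+o(1)}$ samples. Beh et al. (2026) ask whether the best single Gaussian is within Kullback–Leibler divergence $o(L)$ of the zero-variance law for sets other than half-spaces. On our set, this divergence is $(1-o(1))L$.

The next result shows that the dependence on the dimension is correct.

**Theorem 2 (A blind mixture).** *There are absolute constants $c,L_1>0$ with the following property. For $L_1\le L\le d$, there is a 1-smooth $q$, depending only on $d$ and $L$, such that*
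$$\mathrm{Sp}(q,\mathcal S)\ge\exp(cL^2/d)$$
*for every monotone $\mathcal S$ of probability $e^{-L}$. The same holds, with another $q$, for sets with convex complement.*

**Corollary 3 (Sharp threshold).** *Fix $\sigma$, let $d=\lceil L^\beta\rceil$, and let $\mathrm{Sp}^*=\inf_{\mathcal S}\sup_q\mathrm{Sp}(q,\mathcal S)$. Here $\mathcal S$ ranges over monotone sets of probability $e^{-L}$, and $q$ over $\sigma$-smooth densities. As $L\to\infty$,*
$$\log\mathrm{Sp}^*=L^{2-\beta+o(1)}\quad(1<\beta\le2),\qquad\quad \mathrm{Sp}^*\to1\quad(\beta>2).$$
*The same holds for sets with convex complement.*

**Why the Core Is Hidden.** The construction has two levels. A *cell* sums many ReLUs with a high threshold. Under a smooth proposal, the expected number of coordinates above a level is essentially a Laplace transform in that level. This rigidity means that a proposal cannot bias the output of a cell without visibly distorting its exceedance counts. Genuine failures rarely show this distortion.

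A *block*, which is one team in (1), consists of $O(\log d)$ cells. A proposal can distort only a small fraction of them unnoticed, and gains at most a factor $d^{o(1)}$ by doing so. Gaining in one block helps little, because any of the $m\asymp d/L$ blocks of a phase may be responsible for the failure. Gaining in many blocks is exposed by a low-degree statistic. The remaining gain is $\exp(d^{o(1)}/m)$ in each of at most $L$ phases.

The use of exceedance counts comes from sparse signal detection (Ingster, 1997; Donoho and Jin, 2004). The statistic is modeled on the low-degree likelihood ratio (Hopkins, 2018). The prefactors are computed by tilting and normal approximation, as in Bahadur and Rao (1960).

## 4 Consequences for Relaxed Certificates

Deep-PrAE estimates $\overline\mu=P(\overline{\mathcal S})$ for a learned set $\overline{\mathcal S}\supset\mathcal S$. Its relaxed certificate follows from a polylogarithmic bound on $RE(q,\overline{\mathcal S})$ (Arief et al., 2021a, Proposition 1). On our example, such a bound forces a very conservative answer.

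**Corollary 4 (Conservativeness).** *For the set in Theorem 1, every Borel $\overline{\mathcal S}\supset\mathcal S$ and every $\sigma$-smooth $q$ satisfy*
$$\overline\mu^{\,2}\big(1+RE(q,\overline{\mathcal S})\big)\ge\frac{\mu}{2s}.$$
*If $d\ge L^{1+3\varepsilon}$ and $RE(q,\overline{\mathcal S})\le\mathrm{poly}(d,L)$, then $\overline\mu\ge\mu^{1/2+o(1)}$.*

This holds for every classifier, every first-stage sample size and every way of choosing the components. A perfect classifier of linear size exists, namely $f$, and it does not help.

## 5 Discussion and Future Work

In the worst case over monotone failure sets, Gaussian mixtures stop improving the exponent of naive Monte Carlo beyond $d=L^{1+o(1)}$. They stop improving its variance at all beyond $d=L^{2+o(1)}$. A certificate that is uniform in the dimension needs a different class of proposals.

The results have three limitations. First, they are asymptotic, and our $L_0$ is far too large to say anything about a particular benchmark. Second, the factor $d^\varepsilon$ in Theorem 1 and the fourth power in Corollary 2 may be improvable. Third, the lower bounds do not cover splitting, or samplers that tilt each coordinate according to the coordinates already drawn. Whether a similar barrier holds for the latter is a natural next question.

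## References

- Arief, M., Huang, Z., Kumar, G., Bai, Y., He, S., Ding, W., Lam, H., Zhao, D. (2021a). Deep probabilistic accelerated evaluation. *AISTATS*. arXiv:2006.15722.
- Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., Zhao, D. (2021b). Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.
- Au, S.-K., Beck, J. (2003). Important sampling in high dimensions. *Structural Safety* 25.
- Bahadur, R., Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Bai, Y., Huang, Z., Lam, H., Zhao, D. (2020). Rare-event simulation for neural network and random forest predictors. arXiv:2010.04890.
- Bai, Y., Huang, Z., Lam, H., Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.
- Bassamboo, A., Juneja, S., Zeevi, A. (2007). On the inefficiency of state-independent importance sampling in the presence of heavy tails. *Oper. Res. Lett.* 35.
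- Beh, J., Flayac, E., Morio, J., Simatos, F. (2026). Consistency considerations for rare-event importance sampling. arXiv:2611.10094.
- Block, H., Savits, T. (1976). The IFRA closure problem. *Ann. Probab.* 4.
- Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Glasserman, P., Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* 7.
- Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130.
- Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell.
- Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
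- Katafygiotis, L., Zuev, K. (2008). Geometric insight into the challenges of solving high-dimensional reliability problems. *Probab. Eng. Mech.* 23.
- Landau, H., Shepp, L. (1970). On the supremum of a Gaussian process. *Sankhyā A* 32.
- Lorek, P., Nowak, R., Topolnicki, R., Trzciński, T., Zięba, M. (2026). Robust importance sampling for rare events via constrained Gaussian mixtures. arXiv:2610.07485.
- Sadowsky, J., Bucklew, J. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36.
- Song, Y., Fellouris, G. (2025). Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.
- Wang, Q., Katsevich, A., Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

## Appendix A: Proofs

Throughout, $\xi$ is a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. The symbols $P$ and $\mathbb E$ refer to the standard Gaussian law in the relevant dimension, unless another law is indicated.

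### A.1 Proofs for a Single Cell

**Lemma 1 (Self-checking cell).** *Fix $\sigma\in(0,1]$, $\eta>0$, and a finite family $\Psi$ of nonnegative continuous functions on $\mathbb R$ of at most exponential growth. There are $K,t,\lambda$ and a Borel set $G\subset\mathbb R^K$ such that*
$$Y(x)=\frac{t\sum_{k\le K}(x_k-t)_+-\lambda}{\sqrt{2\lambda}}$$
*has the following properties.*

*(a) $P(G^c)\le\eta$, and $|\mathbb E\psi(Y)-\mathbb E\psi(\xi)|\le\eta$ for all $\psi\in\Psi$.*

*(b) $\mathbb E_\nu[\psi(Y)1_G]\le\mathbb E\psi(\xi)+\eta$ for all $\psi\in\Psi$ and all $\sigma$-smooth laws $\nu$.*

*(c) $\mathbb Ee^{\theta Y(X+v)}\le e^{\eta|v|+|v|^2/8}\,\mathbb Ee^{\theta Y(X)}$ for all $\theta\in[0,1]$ and $v\in\mathbb R^K$.*

*Proof.* For an integer $J\ge1$, put $\lambda=e^{5J}$, $K=\lceil\lambda/\bar\Phi(t)\rceil$ and $U_k=t(x_k-t)$. Define
$$\mathcal N(u)=\#\{k:U_k>u\},\qquad \hat g(u)=\lambda^{-1}e^{u+u^2/(2\sigma^2t^2)}\,\mathcal N(u).$$
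For fixed $J$ and $t\to\infty$, we have $K\bar\Phi(t+u/t)\to\lambda e^{-u}$. For $u\ge0$, the left side is at most $(\lambda+1)e^{-u}$. We can therefore choose $t=t(J)$ so large that:

- $6J/(\sigma t)\le\lambda^{-1/2}$, $\ \sqrt K\phi(t-1)\le\eta$ and $\phi(t/2)\le1/8$;
- $|\mathbb E\hat g(j)-1|\le\lambda^{-2}$ for integers $|j|\le4J+1$;
- $\big|\log\mathbb Ee^{z\sum_kU_k^+}-\lambda z/(1-z)\big|\le1/J$ for $|z|\le1/2$.

The last condition uses dominated convergence in $\mathbb Ee^{zU_k^+}=1+z\int_0^\infty e^{zu}\bar\Phi(t+u/t)\,du$.

All limits below are as $J\to\infty$. The last condition gives $\mathbb Ee^{zY}\to e^{z^2/2}$ for every real $z$. Hence $\mathbb E\psi(Y)\to\mathbb E\psi(\xi)$ for $\psi\in\Psi$.

**Step 1: The tests.** Write $\nabla^2g(u)=g(u-1)-2g(u)+g(u+1)$. Let $G_J$ be the set on which the following hold, with $j$ ranging over integers:

- (T1) $\hat g(j)\le2$ for $|j|\le4J+1$;
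- (T2) $|\hat g(j)-1|\le\lambda^{-1/2}e^{-J}$ for $j\in\{-3J-1,-3J\}$;
- (T3) $W:=\sum_{|j|\le4J}e^{-j/2}\nabla^2\hat g(j)\le\lambda^{-1/2}J^{3/4}$;
- (T4) $\mathcal N(6J)=0$.

Consider any product law under which $\hat g(j)$ has mean at most 4 for all $|j|\le4J+1$. For $i\le j$, the covariance of $\mathcal N(i)$ and $\mathcal N(j)$ lies between 0 and the mean of $\mathcal N(j)$. Also, $W=\sum_jc_je^{-j/2}\hat g(j)$ with $|c_j|\le5$. Therefore
$$0\le\mathrm{Cov}(\hat g(i),\hat g(j))\le\frac{8e^{\min(i,j)}}{\lambda},\qquad \mathrm{Var}\,W\le\frac{200}\lambda\sum_{i,j}e^{-|i-j|/2}=O(J/\lambda).\tag{2}$$
By Chebyshev's inequality, (T1)–(T3) hold with $P$-probability tending to 1. So does (T4), because $\mathbb E\mathcal N(6J)\le2e^{-J}$. Thus $P(G_J)\to1$.

**Step 2: Passing the tests determines the expected counts.** Let $a=a(J)$ be any sequence of centers and let $P_a=N(a,\sigma^2I_K)$. Suppose that $P_a(G_J)$ is bounded away from 0. Put $\Lambda=\mathbb E_a\mathcal N$ and $g=\mathbb E_a\hat g$.

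If $g(j)>4$ for some $|j|\le4J+1$, then (T1) has probability at most $4/\Lambda(j)=O(e^{-J})$. So eventually all these means are at most 4, and (2) applies. Tests (T2) and (T3) and Chebyshev's inequality now give, for large $J$,
$$|g(j)-1|\le2\lambda^{-1/2}e^{-J}\quad(j=-3J-1,-3J),\qquad \mathbb E_aW\le2\lambda^{-1/2}J^{3/4}.\tag{3}$$

We have $\Lambda(u)=\sum_k\bar\Phi\big((t-a_k)/\sigma+u/(\sigma t)\big)$ and
$$\bar\Phi(b+v)=e^{-v^2/2}\int_b^\infty e^{-zv}\phi(z)\,dz.$$
Hence $g(u)=\int e^{yu}\,\tau(dy)$ for a positive measure $\tau$. It follows that $g$ is convex, and that
$$e^{-u/2}\nabla^2g(u)=\int e^{(y-1/2)u}(2\cosh y-2)\,\tau(dy)$$
is nonnegative and convex. At an integer $|j|\le3J$, this last function is at most its average over $j-J,\dots,j+J$, and hence at most $\mathbb E_aW/(2J+1)$. So
$$0\le\nabla^2g(j)\le\lambda^{-1/2}J^{-1/4}e^{j/2}\qquad(|j|\le3J).$$

Sum this twice, starting from the two values in (3). For integers $-1\le j\le3J+1$, we obtain
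$$|g(j)-1|=O\big(\lambda^{-1/2}(Je^{-J}+J^{-1/4}e^{j/2})\big)=O\big(\lambda^{-1/2}J^{-1/4}e^{j/2}\big).$$
On $[j,j+1]$, the convex function $g$ lies below its chord and above the extension of the preceding chord. The bound therefore extends to real $u\in[0,3J]$. Since $u^2/(\sigma t)^2\le1/\lambda$ there,
$$|\Lambda(u)-\lambda e^{-u}|=O\big(J^{-1/4}\sqrt\lambda\,e^{-u/2}\big)\quad(0\le u\le3J).\tag{4}$$
For $u\ge3J$, we have $\Lambda(u)\le\Lambda(3J)\le4e^{2J}$.

**Step 3: The output is asymptotically standard normal.** Keep the assumption of Step 2, and let $U_k'=\min(U_k^+,6J)$. Since $\sqrt\lambda=e^{5J/2}$, the bounds on $\Lambda$ give
$$\sum_k\mathbb E_aU_k'=\int_0^{6J}\Lambda=\lambda+o(\sqrt\lambda),\qquad \sum_k\mathbb E_aU_k'^2=\int_0^{6J}2u\Lambda(u)\,du=2\lambda+o(\lambda).$$
Moreover, $P_a(0<U_k\le6J)\le6J/(\sigma t)\le\lambda^{-1/2}$. Hence
$$\sum_k(\mathbb E_aU_k')^2\le36J^2\sum_kP_a(U_k>0)^2\le36J^2\big(\lambda^{-1/2}\Lambda(0)+\Lambda(6J)\big)=o(\lambda).$$
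The $U_k'$ are independent and bounded by $6J=o(\sqrt\lambda)$. By Lindeberg's theorem, $(\sum_kU_k'-\lambda)/\sqrt{2\lambda}$ converges in law to $\xi$. By (T4), this variable equals $Y$ on $G_J$.

Centers with $P_a(G_J)\to0$ contribute nothing in the limit. Passing to subsequences, we conclude that every bounded continuous $\psi\ge0$ satisfies
$$\limsup_J\ \sup_a\ \mathbb E_a[\psi(Y)1_{G_J}]\le\mathbb E\psi(\xi).$$
Choose $B$ with $2\bar\Phi(B)<\eta/2$, and let $G=G_J\cap\{|Y|\le B\}$. Apply the last display to $\min(\psi,\max_{[-B,B]}\psi)$ for each $\psi\in\Psi$, and average over $a$. This proves (a) and (b) for large $J$.

**Step 4: Shifts.** Put $c=\theta t/\sqrt{2\lambda}\le t/16$ and $h(b)=\log\mathbb Ee^{c(\xi+b-t)_+}$. Then $0\le h'\le c$. For $0\le b\le t/2$,
$$h'(b)\le c\int_0^\infty e^{cz}\phi(t-b+z)\,dz\le\frac{c\,\phi(t-b)}{t-b-c}\le\phi(t-b).$$
So $h(b)-h(0)$ is at most $0$ for $b\le0$, and at most $b\phi(t-1)$ on $[0,1]$. It is at most $b\phi(t/2)\le b^2/8$ on $[1,t/2]$, and at most $cb\le b^2/8$ for $b\ge t/2$. Summing over coordinates and using $\sqrt K\phi(t-1)\le\eta$ proves (c). ∎

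We now fix the constants. Let $\theta=c_0\varepsilon$ for a small absolute constant $c_0$. Every $O(\theta)$ below has an absolute implied constant. Let $r=\lceil60/\varepsilon\rceil$, and choose $\alpha\in(0,1/4)$ with
$$2\,\mathrm{Ent}(\alpha)+(r+1)\alpha\le\varepsilon\theta^2/420,\tag{5}$$
where $\mathrm{Ent}$ is the binary entropy in nats. Put $\rho=e^{-3/\alpha}/2$, so that $\rho\le\alpha\le\theta/4$. For a cell $(Y,G)$, define
$$M_\theta=\mathbb Ee^{\theta Y},\qquad F=e^{\theta Y}/M_\theta,\qquad F_0=F1_G,\qquad V=(1+|Y|)1_{G^c}.$$
Call a random variable *spread* if its variance lies in $[1-\theta,1+\theta]$ and its third absolute central moment is at most 2.

**Lemma 2.** *There are $\zeta\in(0,1)$ and a cell such that, with $\kappa=\rho\zeta/2$:*

- *(C1) $M_\theta\ge1$, $\ \mathbb E\sqrt F\le e^{-\theta^2/10}$, and $I_\theta:=\mathbb E[F\log F]\in[0.49\,\theta^2,0.51\,\theta^2]$. Under the law $F\cdot P$, the variable $Y$ is spread.*
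- *(C2) Every $\sigma$-smooth $\nu$ satisfies $\mathbb E_\nu F_0\le1+\rho$ and $\|F_0-1\|_{L^r(\nu)}\le e^r$.*
- *(C3) Call a $\sigma$-smooth $\nu$ regular if $\nu(G^c)\le\zeta$. For regular $\nu$, we have $\mathbb E_\nu F_0\ge1-\rho$, and $Y$ is spread under $F_0\cdot\nu/\mathbb E_\nu F_0$. The law $P$ is regular.*
- *(C4) The mean of $e^{2V/\kappa}$ is at most $e$ under both $P$ and $F\cdot P$.*
- *(C5) $\mathbb EF(X+v)\le\exp(\sqrt\alpha\,|v|+|v|^2/8)$ for all $v$.*

*Proof.* If $Y$ were standard normal, its tilted law would be $N(\theta,1)$, which is spread with room to spare. We would also have $M_\theta=e^{\theta^2/2}$, $\mathbb E\sqrt F=e^{-\theta^2/8}$ and $I_\theta=\theta^2/2$.

Let $\Psi_0$ consist of $e^{\theta y/2}$ and the products of $e^{\theta y}$ with $1$, $y_+$, $y_-$, $y^2$ and $|y-\theta|^3$. By continuity there is $\tau_0\in(0,1)$ with the following property. The moment assertions in (C1) and (C3) hold whenever $\mathbb E\psi(Y)$ and $\mathbb E_\nu[\psi(Y)1_G]$ are within $\tau_0$ of $\mathbb E\psi(\xi)$ for all $\psi\in\Psi_0$.

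Choose $B\ge1$ such that $\mathbb E\min(\psi(\xi),B)\ge\mathbb E\psi(\xi)-\tau_0/3$ for all $\psi\in\Psi_0$. Set $\zeta=\tau_0/(3B)$, which also fixes $\kappa$. Apply Lemma 1 to the family consisting of $\Psi_0$, the functions $(B-\psi)_+$ for $\psi\in\Psi_0$, and the two functions $e^{r\theta y}$ and $e^{2|y|+4(1+|y|)/\kappa}$. For regular $\nu$ and $\psi\in\Psi_0$,
$$\mathbb E_\nu[\psi(Y)1_G]\ge B\nu(G)-\mathbb E_\nu[(B-\psi(Y))_+1_G]\ge\mathbb E\psi(\xi)-2\tau_0/3-\eta.$$
Together with Lemma 1(a,b), this gives (C1) and (C3) for small $\eta$.

Lemma 1(b) gives (C2), since $\|F_0\|_{L^r(\nu)}\le2e^{r/2}$. By Cauchy–Schwarz, both means in (C4) are at most $1+C(\kappa)\sqrt\eta$, which gives (C4) for small $\eta$. Finally, (C5) follows from Lemma 1(c) once $\eta\le\sqrt\alpha$. ∎

### A.2 Proofs for a Single Block

The cell is now fixed, and $L$ is large in terms of all the preceding constants. Put
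$$\ell=\lceil20\theta^{-2}\log d\rceil,\qquad D=d^{\varepsilon/10},\qquad m=\Big\lfloor\frac{\theta^2d}{3KL}\Big\rfloor.$$
Then $d^{\varepsilon/2}\le m\le d$, so $D/m\to0$. Since $\ell\le21\theta^{-2}\log d$, condition (5) gives
$$\exp\big((2\,\mathrm{Ent}(\alpha)+(r+1)\alpha)\,\ell\big)\le\sqrt D.\tag{6}$$

A block consists of $\ell$ cells $x_1,\dots,x_\ell\in\mathbb R^K$. Let $R=\prod_kF(x_k)$. Call the block *clean* if $\sum_kV(x_k)\le\kappa\ell$. Splitting according to the set $A$ of cells outside $G$ gives
$$R\,1_{\rm clean}=\sum_{|A|\le\kappa\ell}g_A\prod_{k\notin A}F_0(x_k),\tag{7}$$
where
$$g_A=1\Big\{\sum_{k\in A}V(x_k)\le\kappa\ell\Big\}\prod_{k\in A}(F1_{G^c})(x_k)\le e^{\kappa\ell}.$$
Expand each product in (7) around 1 and keep the terms of low degree:
$$H=\sum_{|A|\le\kappa\ell}g_A\sum_{B\subset A^c,\ |B|\le\alpha\ell}\ \prod_{k\in B}(F_0(x_k)-1).$$
Let $\hat H$ be $H$ clipped to $[-D,D]$, and let $u=(\hat H-1)/m$.

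Consider a product $\nu=\nu_1\otimes\dots\otimes\nu_\ell$ of $\sigma$-smooth laws. Call it *benign* if at most $\rho\ell$ of its factors are irregular. Put $b(\nu)=\mathbb E_\nu[R1_{\rm clean}]$. Let $\beta(\nu)=b(\nu)$ if $\nu$ is benign, and $\beta(\nu)=2b(\nu)$ otherwise.

**Lemma 3 (The statistic offsets the gain).** *For every such $\nu$, we have $\beta(\nu)\le D$ and*
$$\mathbb E_\nu[1_{\rm clean}\,e^{-u}]\le\exp\Big(-\frac{\beta(\nu)-1}m+\frac{D^2}{m^2}\Big).\tag{8}$$
*Under $P$, we have $\mathbb Eu\le1/m^2$.*

*Proof.* At most $e^{\mathrm{Ent}(\alpha)\ell}$ subsets of the cells have size at most $\alpha\ell$, and $\kappa\le\rho\le\alpha$. So (C2), independence and (6) give
$$b(\nu)\le\sqrt D,\qquad\|H\|_{L^r(\nu)}\le\sqrt D.$$
Hence $\beta(\nu)\le D$ and $\mathbb E_\nu|H-\hat H|\le D^{1-r/2}\le d^{-2}$.

Suppose that $\nu$ is benign, and put $\delta_k=|\mathbb E_{\nu_k}F_0-1|$. Then $\delta_k\le\rho$ for regular factors and $\delta_k\le1$ for all factors, so $\sum_k\delta_k\le2\rho\ell$. Therefore
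$$\sum_{|B|>\alpha\ell}\ \prod_{k\in B}\delta_k\le(2\rho)^{\alpha\ell}\prod_k\Big(1+\frac{\delta_k}{2\rho}\Big)\le e^{-3\ell}e^{\ell}.$$
Comparing $H$ with (7) gives $|\mathbb E_\nu H-b(\nu)|\le\sqrt D\,e^{-2\ell}\le d^{-2}$. Thus
$$|\mathbb E_\nu\hat H-b(\nu)|\le1/m.$$
The range of $u$ has length at most $2D/m$, so Hoeffding's lemma gives $\mathbb E_\nu e^{-u}\le\exp(-\mathbb E_\nu u+D^2/(2m^2))$. This implies (8). The law $P$ is benign and has $b(P)\le1$, which gives $\mathbb Eu\le1/m^2$.

Suppose now that $\nu$ is not benign. The number of cells outside $G$ then stochastically dominates $\mathrm{Bin}(\lceil\rho\ell\rceil,\zeta)$. A clean block has at most $\rho\zeta\ell/2$ such cells, so $\nu(\text{clean})\le1/2$ for large $\ell$. The left side of (8) is at most $\frac12e^{(D+1)/m}\le e^{-D/m}$, which suffices. ∎

### A.3 Proof of Theorem 1

Put $N=\lfloor L/(\ell I_\theta-\log m)\rfloor$. By (C1), the denominator lies between $8\log d$ and $11\log d$. Hence
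$$L\le\theta^2N\ell\le3L,\qquad L/(40\log L)\le N\le L,\qquad Nm\ell K\le d.$$
Arrange $Nm$ blocks in $N$ groups of $m$. Let $T_{ij}$ be the sum of the $\ell$ cell outputs in block $(i,j)$. A *path* is an element $\pi\in\{1,\dots,m\}^N$, and its value is $T_\pi=\sum_iT_{i\pi_i}$. Define
$$\mathcal S=\{\max_\pi T_\pi\ge\gamma_0\},\qquad\gamma_0=N\ell\,\mathbb E[FY]+z,$$
where $|z|\le\log^2d$ will be chosen in Step 1. This set has the form (1) with $w=\ell K$. Put
$$\Gamma=m^NM_\theta^{N\ell}e^{-\theta\gamma_0}=e^{-N(\ell I_\theta-\log m)-\theta z},\qquad\omega=\frac1{\theta\sqrt{2\pi N\ell}},\qquad\chi(y)=e^{-\theta y}1_{\{y\ge0\}}.$$
With this notation,
$$1\{T_\pi\ge\gamma_0\}=\Gamma m^{-N}\,\chi(T_\pi-\gamma_0)\prod_iR_{i\pi_i}.\tag{9}$$

We use the Berry–Esseen theorem as follows. Let $T$ be a sum of between $(1-\theta)N\ell$ and $N\ell$ independent spread variables. The function $\chi$ has total variation 2. So replacing $T$ by a normal variable with the same mean and variance changes $\mathbb E\chi(T-y)$ by $O((N\ell)^{-1/2})=O(\theta)\,\omega$. Since $\int\chi=1/\theta$,
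$$\mathbb E\chi(T-y)\le(1+O(\theta))\,\omega\quad\text{for all }y.\tag{10}$$
The matching lower bound $(1-O(\theta))\,\omega$ holds when $|y-\mathbb ET|=o(\sqrt{N\ell})$.

**Step 1: The probability of $\mathcal S$, and Part 3.** Let
$$Z=\prod_i\frac1m\sum_jR_{ij}=\Gamma^{-1}\sum_\pi e^{\theta(T_\pi-\gamma_0)},\qquad P^*=Z\cdot P.$$
To sample from $P^*$, choose a uniform path $\pi^*$, draw its cells from $F\cdot P$, and draw all other coordinates from $P$. Under $F\cdot P$, the coordinates are independent, with density proportional to $\phi(x)\exp\big(\theta t(x-t)_+/\sqrt{2\lambda}\big)$. Sampling and evaluating $Z$ thus take $O(d)$ operations.

By (9) and the union bound, $P(\mathcal S)\le\Gamma\,\mathbb E^*\chi(T_{\pi^*}-\gamma_0)$. For a lower bound, let
$$\Xi=\sum_i\sum_{j\ne\pi_i^*}R_{ij}/R_{i\pi_i^*}.$$
Then $Z\le\Gamma^{-1}e^{\theta(T_{\pi^*}-\gamma_0)}e^\Xi$. By (C1) and the subadditivity of the square root,
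$$\mathbb E^*\sqrt\Xi\le Nm\,(\mathbb E\sqrt F)^{2\ell}\le d\,e^{-\theta^2\ell/5}\le d^{-3}.$$
Since $\chi\le1$ and $1-e^{-\Xi}\le\sqrt\Xi$,
$$P(\mathcal S)=\mathbb E^*[1_{\mathcal S}/Z]\ge\Gamma\big(\mathbb E^*\chi(T_{\pi^*}-\gamma_0)-d^{-3}\big).$$
The two-sided form of (10) now gives, uniformly in $|z|\le\log^2d$,
$$P(\mathcal S)=(1+O(\theta))\,\Gamma\omega.\tag{11}$$

The right side equals $\exp(-L-\theta z+O(\log d))$. The left side is continuous in $z$, because level sets of a convex function above its minimum are null. So we can choose $z$ with $P(\mathcal S)=\mu$.

Now $1/\omega\le\sqrt{6\pi L}$, so (11) gives $\Gamma\le5\sqrt L\,\mu$. Since $Z\ge1/\Gamma$ on $\mathcal S$, every Borel set $E$ satisfies
$$P(\mathcal S\cap E)\le5\sqrt L\,\mu\,P^*(E).\tag{12}$$
Likewise $\int_{\mathcal S}p/Z\le\Gamma\mu\le5\sqrt L\,\mu^2$, which proves Part 3.

**Step 2: The core.** Put $\mathcal E=ND^2/m$ and $\Delta=\mathcal E+\sqrt{6\mathcal E\log d}$. Define
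$$\mathcal C=\mathcal S\cap\{\text{all blocks are clean}\}\cap\Big\{\sum_{i,j}u_{ij}\le\Delta\Big\}.$$
Under $P^*$, the blocks are independent given $\pi^*$. By (C4) and Markov's inequality, each block is unclean with probability at most $e^{-\ell}\le d^{-20}$.

The $N$ blocks on $\pi^*$ contribute at most $N(D-1)/m$ to $\sum u_{ij}$. By Lemma 3, the other blocks contribute at most $N/m$ in mean. These two amounts total at most $\mathcal E$. Hoeffding's inequality then gives $P^*(\sum u_{ij}>\Delta)\le d^{-3}$. By (12),
$$P(\mathcal S\setminus\mathcal C)\le10\sqrt L\,\mu\,d^{-3}\le\mu/d.$$

**Step 3: One path under a proposal.** It suffices to bound $Q(\mathcal C)$ for $Q=N(a,\sigma^2I_d)$, since the bound can then be averaged over $a$. Under $Q$, all cells are independent and $\sigma$-smooth. Let $b_{ij}$ and $\beta_{ij}$ be the quantities of Section A.2 for block $(i,j)$. We claim that for every path $\pi$,
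$$\mathbb E_Q\Big[\chi(T_\pi-\gamma_0)\prod_i(R1_{\rm clean})_{i\pi_i}\Big]\le(1+O(\theta))\,\omega\prod_i\beta_{i\pi_i}.\tag{13}$$

Suppose first that more than $\theta N/2$ blocks on $\pi$ are not benign. The left side is then at most $\prod_ib_{i\pi_i}\le2^{-\theta N/2}\prod_i\beta_{i\pi_i}$, and $2^{-\theta N/2}\le\omega$.

Otherwise, reweight each block on $\pi$ by $R1_{\rm clean}/b_{i\pi_i}$. (If some $b_{i\pi_i}=0$, the claim is trivial.) Condition on which cells lie outside $G$, and on their values. By (7), the remaining cells are independent, with laws proportional to $F_0\cdot\nu_k$. At least
$$(1-\theta/2)N\cdot(1-\rho-\kappa)\ell\ge(1-\theta)N\ell$$
of them have regular $\nu_k$, and their outputs are spread by (C3). Condition on all the other cells and apply (10). This proves (13).

**Step 4: Summing over paths.** By the definition of $\mathcal C$,
$$1_{\mathcal C}\le e^\Delta\sum_\pi1\{T_\pi\ge\gamma_0\}\prod_{i,j}(1_{\rm clean}\,e^{-u})_{ij}.$$
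Insert (9) and take expectations. For blocks on the path, use $e^{-u}\le e^{(D+1)/m}$ and (13). For the other blocks, use (8). The sum over paths factorizes over the groups, and (11) gives
$$Q(\mathcal C)\le(1+O(\theta))\,\mu\,e^\Delta\prod_i\Big[\frac1m\sum_j\beta_{ij}\exp\Big(\frac{D+1+D^2}m-\sum_{j'\ne j}\frac{\beta_{ij'}-1}m\Big)\Big].$$
Let $\bar\beta_i=m^{-1}\sum_j\beta_{ij}$. Since $\beta_{ij}\le D$ and $ye^{1-y}\le1$, the $i$th bracket is at most
$$\bar\beta_i\,e^{1-\bar\beta_i}\,e^{(2D+D^2)/m}\le e^{2D^2/m}.$$
Hence $Q(\mathcal C)\le(1+O(\theta))\,\mu\,e^{\Delta+2\mathcal E}$.

Finally, $\mathcal E\le6K\theta^{-2}d^{\varepsilon/5}L^2/d$. For large $L$, this gives
$$\Delta+2\mathcal E\le\theta+(3+2\theta^{-1}\log d)\,\mathcal E\le\theta+L^2/d^{1-\varepsilon}.$$
If $c_0$ is small enough, then $Q(\mathcal C)\le s\mu$, which proves Part 1. The same estimate gives $e^{3\mathcal E}\le s$.

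**Step 5: Convex sets.** We use the following case of the inequality of Hargé (2004). Let $E$ be convex with $P(E)>0$, and let $v=\mathbb E[X\mid X\in E]$. Then every convex function $h$ satisfies $\mathbb E[h(X-v)\mid X\in E]\le\mathbb Eh(X)$.

The function $Z$ is convex, being a sum of exponentials of convex functions. Taking $h=Z(\cdot+v)$ gives
$$P^*(E)\le P(E)\,\mathbb EZ(X+v).$$
By Jensen's inequality, $e^{|v|^2}\le\mathbb E[e^{v\cdot X}\mid X\in E]\le e^{|v|^2/2}/P(E)$. So $e^{|v|^2/4}\le P(E)^{-1/2}$.

Consider a block on which $v$ has norm $y$, and put $x=\sqrt{\alpha\ell}\,y+y^2/8$. By (C5) and Cauchy–Schwarz, $\mathbb ER(X+v)\le e^x\le1+xe^x$. We have $\sqrt{\alpha\ell}\,y\le12\alpha\ell+y^2/48$ and $y\le3e^{y^2/48}$. With (6), these give
$$\mathbb ER(X+v)\le1+(\sqrt\ell+3)\,e^{12\alpha\ell}\,y\,e^{y^2/6}\le1+Dy\,e^{y^2/6}.$$
Let $y_i$ be the norm of $v$ on group $i$. The block norms in that group average at most $y_i/\sqrt m$, so
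$$\frac1m\sum_j\mathbb ER_{ij}(X+v)\le\exp\Big(\frac{y_i^2}6+\frac{Dy_i}{\sqrt m}\Big)\le\exp\Big(\frac{y_i^2}4+\frac{3D^2}m\Big).$$
Multiplying over $i$ gives $P^*(E)\le e^{3\mathcal E}\sqrt{P(E)}\le s\sqrt{P(E)}$. Part 2 now follows from (12). ∎

### A.4 Proof of Theorem 2

**Monotone sets.** Let $\xi'$ be an independent copy of $\xi$. The density of $\xi+|\xi'|/2$ is $\varrho\phi$, where
$$\varrho(x)=\frac4{\sqrt5}\,e^{x^2/10}\,\Phi(x/\sqrt5).$$
The function $\varrho$ is increasing, since it is a mixture of the functions $e^{ax-a^2/2}$ with $a>0$. Also $v_0:=\mathrm{Var}\,\varrho(\xi)<\infty$. Fix $x_0$ such that $\varrho\ge\bar\Phi^{-1/6}$ on $[x_0,\infty)$.

For $0<\delta\le1/2$, let $q$ be the $d$-fold product of $(1-\delta+\delta\varrho)\phi$. It is 1-smooth. The function $W=1/(1-\delta+\delta\varrho)$ is decreasing and at most 2. By the weighted AM–GM inequality, $W\le\varrho^{-\delta}$. Its mean satisfies
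$$\bar W:=\mathbb EW(\xi)=1+\delta^2\,\mathbb E[(\varrho(\xi)-1)^2W(\xi)]\in[1,\,1+2v_0\delta^2].$$
Let $X'$ have independent coordinates with density $W\phi/\bar W$. Then $\int_{\mathcal S}p^2/q=\bar W^d\Pr(X'\in\mathcal S)$.

For $x\ge x_0$, we have $\Pr(X_1'>x)\le W(x)\bar\Phi(x)\le\bar\Phi(x)^{1+\delta/6}$. So the ratio $\Pr(X_1'\le x)/\Phi(x)$ is at least $1+c_1\delta$ at $x_0$, for an absolute constant $c_1\in(0,1/6]$. This ratio is decreasing in $x$, because $W$ is. For $x<x_0$, it follows that
$$\Pr(X_1'>x)\le\bar\Phi(x)-c_1\delta\,\Phi(x)\le\bar\Phi(x)\,e^{-c_1\delta\,\Phi(x)/\bar\Phi(x)}\le\bar\Phi(x)^{1+c_1\delta}.$$
Thus $\Pr(X_1'>x)\le\bar\Phi(x)^k$ for all $x$, where $k=1+c_1\delta$.

This bound tensorizes, as in the closure theorem of Block and Savits (1976). For nondecreasing $h:\mathbb R\to[0,1]$, Minkowski's inequality gives
$$\|h(X_1')\|_k\le\int_0^1\Pr(h(X_1')>y)^{1/k}\,dy\le\int_0^1\Pr(h(\xi)>y)\,dy=\mathbb Eh(\xi).$$
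Take $h(x)$ to be the Gaussian measure of the section of $\mathcal S$ at first coordinate $x$. Induction on $d$ gives $\Pr(X'\in\mathcal S)\le\|h(X_1')\|_k^k\le\mu^k$. Hence
$$\mathrm{Sp}(q,\mathcal S)\ge\exp(c_1\delta L-2v_0\delta^2d),$$
and we choose $\delta=c_1L/(4(v_0+1)d)$.

**Convex complements.** Write $\mu=\bar\Phi(a)$. For large $L$, we have $a>0$ and $a^2\ge L$. The inequality of Landau and Shepp (1970) states that if $\mathcal S^c$ is convex, then $P(y\mathcal S)\le\bar\Phi(ya)$ for all $y\ge1$. Take $q=N(0,(1-\delta)^{-1}I)$ with $\delta=L/(4d)$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,
$$\int_{\mathcal S}\frac{p^2}q=(1-\delta^2)^{-d/2}P\big(\sqrt{1+\delta}\,\mathcal S\big)\le\mu\,e^{\delta^2d-\delta L/2}=\mu\,e^{-L^2/(16d)}.\qquad∎$$

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* By Cauchy–Schwarz,
$$\int_{\mathcal S}\frac{p^2}q\ge\frac{P(\mathcal C)^2}{Q(\mathcal C)}\ge\frac{(1-1/d)^2\mu}s.$$
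For the second claim, some $X_i$ lies in $\mathcal C$ with probability at most $ns\mu$. The contribution of $\mathcal S\setminus\mathcal C$ to $\hat\mu_n$ has mean at most $\mu/d$. Apply Markov's inequality to this contribution. ∎

*Proof of Corollary 2.* If $q>yp$ at a point, then some component density $g$ satisfies $g>yp$ there. Split $\mathbb R^d$ into the span of the eigenvectors of its covariance with eigenvalue below 1, and the orthogonal complement. This factors $g/p=g_1g_2$. Here $g_1$ is log-concave with $\mathbb Eg_1=1$, and $g_2p$ is a Gaussian density with covariance $\succeq I$.

The set $\{g_1>\sqrt y\}$ is convex and has probability at most $y^{-1/2}$. By Part 2 of Theorem 1, it meets $\mathcal S$ in probability at most $5\sqrt L\,s\mu\,y^{-1/4}$. By Part 1, $P(\mathcal C\cap\{g_2>\sqrt y\})\le s\mu\,y^{-1/2}$. Summing over the components and adding $P(\mathcal S\setminus\mathcal C)$ proves the first claim.

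Let $\mathcal S_y=\mathcal S\cap\{q\le yp\}$. For $y=(24Ms)^4L^2$, we have $P(\mathcal S_y)\ge\mu/2$. Hence $\int_{\mathcal S}p^2/q\ge\mu/(2y)$, which is the second claim.

For the remarks after the corollary, take $y=(LMs)^4=\mu^{-o(1)}$. Then $P(\mathcal S_y\mid\mathcal S)\to1$, while $Q(\mathcal S_y)\le y\mu=\mu^{1-o(1)}$. The under-estimation argument of Corollary 1 applies with $\mathcal S_y$ in place of $\mathcal C$. By data processing,
$$\mathrm{KL}\big(P(\cdot\mid\mathcal S)\,\big\|\,Q\big)\ge P(\mathcal S_y\mid\mathcal S)\log\frac1{Q(\mathcal S_y)}-\log2\ge(1-o(1))L,$$
and the choice $Q=P$ attains $L$. ∎

*Proof of Corollary 3.* The lower bounds follow from Theorem 2 and from $\mathrm{Sp}(p,\mathcal S)=1$. For $\beta<3$, the upper bounds follow from Corollary 1, since $\varepsilon$ is arbitrary and the set (1) belongs to both classes. For $\beta\ge3$, construct the set in dimension $\lceil L^{5/2}\rceil$ and add unused coordinates. The bounds in Part 1 of Theorem 1 persist, because marginals of $\sigma$-smooth laws are $\sigma$-smooth. ∎

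*Proof of Corollary 4.* The left side equals $\int_{\overline{\mathcal S}}p^2/q$. This is at least $\int_{\mathcal S}p^2/q$, which is at least $\mu/(2s)$ by Corollary 1. ∎
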